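# The Optimal Gain per Pass, up to Logarithms, in Memory-Limited Poisson MAP Reconstruction with Convex Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image of $N$ voxels is to be reconstructed from $n$ Poisson events. The events are read $p$ times in a given, possibly adversarial, order. The memory holds $LN$ bits, and computation is not charged. For convex priors of polynomially bounded range, we show that the best worst-case expected gap in the MAP objective is

$$\frac nL\,\max\{\sqrt L,\;L/N\}^{-(p-1)},$$

up to a factor $(\log n)^{O(p)}$. This holds when $N$ and $L$ exceed fixed powers of $\log n$ and the resulting lower bound is at least $N$. The rate is attained, with no step size or relaxation schedule, by reconstructing from weighted subsets that reproduce the complete data sums of COSEM. The lower bound covers all algorithms and uses a prior that is uniform on a polytope. For maximum likelihood we prove the same upper bound and the lower bound $n/L^p$, with the same logarithmic slack and restrictions.

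## 1 Introduction

The cost of statistical reconstruction in emission tomography is usually counted in passes through the data. The EM algorithm [2] updates the image once per pass. Its classical analysis [3] bounds the log-likelihood gap after $p$ passes by $n\log N/p$, for $n$ events and $N$ voxels. OS-EM [4] makes more use of each pass but need not converge to the solution. Relaxation restores convergence at the price of a schedule [5].

The COSEM algorithms of Rangarajan, Khurd, Hsiao and Gindi [1] replace the schedule by memory. They retain the complete data of each subset together with its running sum. Their report ends by asking for more speed without loss of convergence. Later work developed stored surrogates [6], variance-reduced EM [7, 8] and randomized primal-dual methods [9]. These analyses concern particular algorithms. They leave open how much speed a given amount of memory can buy.

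Trade-offs between passes and memory are known for selection [10] and for low-dimensional linear programming [11, 12]. General sums of convex losses can be minimized quickly by interior point methods that keep the data in memory [13]. The work closest to our upper bound is that of Jambulapati, Lee, Liu and Sidford [14], who sparsify Huber-type losses to nearly $N$ terms. Their iterative refinement requires a Bregman divergence that grows faster than linearly, and the Poisson divergence does not. We know of no published determination of the optimal rate for the Poisson problem.

In this report we determine that rate for the class of convex priors, up to logarithms and for gaps above $N$. With $L$ bits per voxel, the first pass reduces the gap to about $n/L$. Each later pass gains a factor $\sqrt L$ if $L\le N^2$, and a factor $L/N$ otherwise. An algorithm that we call balanced subset reconstruction (BSR) attains these gains, whatever the conditioning of the system matrix. No algorithm does better in the worst case.

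Several tools are borrowed. Matching the gradient of a subsample to that of the full data appears in [15], and balanced sampling in [16]. Our thinning step is Rothvoss's Gaussian projection [17]. We use the leverage reweighting of [18] and a chaining argument of the kind used in [14]. The lower bounds use pointer chasing [19, 20] and the Chor–Goldreich extractor argument [21]. The new steps are a subspace estimate that converts exact balance into the sharp rate (Sec. 5.3), and the reconstruction problems that force the lower bounds (Secs. 6 and 7).

## 2 Statement of the Problem

Fix a number $a\ge2$. Constants $C,c$ and those in $O(\cdot)$ depend only on $a$, and $n$ is sufficiently large. The letter $A$ denotes a factor of size $(\log n)^{O(1)}$. It may change from line to line but never depends on $L$. Logarithms are natural.

| Quantity | Symbol |
|---|---|
| Bound on the number of events | $n$ |
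| Numbers of voxels and bins | $N$, $M$ |
| Passes; bits of memory per voxel | $p$; $L$ |
| System matrix, background, sensitivity | $H$, $r_i$, $D_j=\sum_iH_{ij}$ |
| Complete data of event $e$; its weighted sum | $\gamma_e$; $B(w)$ |

*Table 1: Principal symbols.*

Let $H\ge0$ and $r\ge0$. For an event $e$ in bin $i$, put $s_e(f)=[Hf]_i+r_i$. The MAP objective is

$$E(f)=R(f)-\sum_e\log s_e(f),\qquad R(f)=\sum_jD_jf_j+E_{\rm prior}(f).\tag{1}$$

It is minimized over a compact convex set $X\subset[0,\infty)^N$ on which $R$ is continuous and convex. We assume that no $s_e$ vanishes identically on $X$. The *gap* of $f\in X$ is $E(f)-\min_XE$.

A problem is *admissible* if $N\le n$, $M\le n^a$ and $\max_XR-\min_XR\le n^a$. The ML problem has $E_{\rm prior}=0$, $D_j>0$ and $X=\{f\ge0:\sum_jD_jf_j\le n\}$. This set contains the minimizers over $f\ge0$, as one sees by differentiating $E(tf)$ at $t=1$. The same set serves for the quadratic prior of [1].

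An algorithm knows $H,r,X,R$ and $n$. It reads a list of at most $n$ events $p$ times, in an order that it does not choose, and outputs a point of $X$. It may carry $LN$ bits from one event to the next. It may use randomness and unlimited computation. Define

$$\Phi=\frac nL\,\max\{\sqrt L,\;L/N\}^{-(p-1)}.\tag{2}$$

There is a constant $C$ for which the following three statements hold.

**Theorem 1.** *Let $L\ge(\log n)^C$. For every admissible problem and every list of events, BSR uses at most $LN$ bits. Its expected gap after $p$ passes is at most $(\log n)^{Cp}\Phi+n^{-a}$.*

**Theorem 2.** *Let $N\ge\log^3n$, $L\ge1$ and $(\log n)^{-Cp}\Phi\ge N$. There is an admissible problem with at most $N$ voxels, whose prior is uniform on a polytope, on which every $p$-pass algorithm with $LN$ bits has expected gap at least $(\log n)^{-Cp}\Phi$ for some list.*

**Theorem 3.** *If $\Phi$ is replaced by $n/L^p$ in both the hypothesis and the conclusion of Theorem 2, the problem can be taken to be an ML problem.*

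For fixed $p$, $N\ge\log^3n$ and $N\le\varepsilon\le n$, Theorems 1 and 2 give the memory that is necessary and sufficient for expected gap $\varepsilon$ on all admissible problems. Up to powers of $\log n$, it is

$$N\cdot\min\Big\{(n/\varepsilon)^{2/(p+1)},\;(N^{p-1}n/\varepsilon)^{1/p}\Big\}.$$

The restriction $\varepsilon\ge N$ places the target at or above the usual statistical fluctuation of a log-likelihood with $N$ parameters.

## 3 Balanced Subsets of the Complete Data

Discard voxels that vanish throughout $X$. Let $f^0$ be the average of $N$ points of $X$, the $j$th of which maximizes coordinate $j$. Then $x\le Nf^0$ for every $x\in X$. Let $\xi$ be the largest power of two below $n^{-2a-3}$, and put

$$X'=(1-\xi)X+\xi f^0,\qquad \lambda=\xi^4/n^5 .$$

Restricting to $X'$ raises the minimum of $E$ by at most $\xi(n^a+2n)\le n^{-a}/2$. Any two points of $X'$ have coordinate ratios in $[\xi/N,N/\xi]$. The same holds for their values of $s_e$.

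Fix a current image $f\in X'$. The complete data of an event $e$ in bin $i$ is the vector

$$\gamma_e=\big(H_{ij}f_j/s_e(f)\big)_{j\le N},\qquad\|\gamma_e\|_1\le1.$$

For weights $w_e\ge0$, define

$$B(w)=\sum_ew_e\gamma_e,\qquad E_w(x)=R(x)-\sum_ew_e\log s_e(x).$$

The vector $B(\mathbf 1)$ is the complete data sum of [1], evaluated at $f$. We call $w$ *balanced* if $B(w)=B(\mathbf 1)$. An EM step from $f$ then gives the same image for the weighted subset as for all the data. The following operation shortens a weighted list and preserves $B(w)$ up to rounding. It has a parameter $\tau\in(0,1)$.

**Thinning step.** Divide the list into weight classes $[\omega,2\omega)$, with $\omega$ a power of two. Treat each class as follows.

1. Start with $U$ equal to the class. Remove from $U$, one at a time, any event that violates
$$\gamma_e^T\Big(\lambda I+\sum_{e'\in U}\gamma_{e'}\gamma_{e'}^T\Big)^{-1}\gamma_e\le\tau.\tag{3}$$
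Removed events stay in the list with their weights unchanged.
2. Draw $G\sim\mathcal N(0,64I_U)$. Let $\zeta$ be its Euclidean projection onto
$$\Big\{\zeta:\ |\zeta_e|\le w_e/\omega,\quad\sum_{e\in U}\zeta_e=0,\quad\sum_{e\in U}\zeta_e\gamma_e=0\Big\}.\tag{4}$$
3. For $e\in U$, replace $w_e$ by $w_e+\omega\zeta_e$, rounded down to a multiple of $\xi$. Delete events of weight zero.

The total weight never increases. Starting from unit weights, there are therefore $O(\log n)$ classes. Put $m=\lceil C_1N\tau^{-1}\log^2n\rceil$ with $C_1$ large.

**Lemma 1.** *The vector $\zeta$ has mean zero, $|\zeta_e|\le2$, and $\mathbb E\,e^{\langle y,\zeta\rangle}\le e^{32\|y\|^2}$ for every fixed $y$. A list of length $s>m$ has expected length at most $3s/4$ after one step.*

*Proof.* Projection onto the symmetric convex set (4) is odd and 1-Lipschitz. Gaussian concentration gives the first assertion.

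Each removal in item 1 multiplies the determinant of the matrix in (3) by at most $1-\tau$. That determinant lies between $\lambda^N$ and $(\lambda+n)^N$. A class therefore has $O(N\tau^{-1}\log n)$ removals.

Almost everywhere, the divergence of the projection onto a polytope equals the dimension of the smallest face containing the projected point (see [22]). Gaussian integration by parts gives

$$64\,\mathbb E\dim(\text{face})=\mathbb E\langle G,\zeta\rangle\le16|U|.$$

So at least $3|U|/4-(N+1)$ of the bounds in (4) are attained in expectation. By symmetry, half of these are lower bounds, and each lower bound deletes an event. Summed over classes, the removals and the terms $N+1$ total at most $m/4$. The expected number of deletions is thus at least $\frac12(3s/4-m/4)\ge s/4$. ∎

## 4 The BSR Algorithm

Set $\tau=C_2(\log n)^4/L$. Ties in a minimization are broken by a fixed rule.

- **Pass 1**
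  - Keep each event independently with probability $\pi=\min\{1,m/n\}$, and give it weight $1/\pi$.
  - Let $f^1$ minimize $E_w$ over $X'$.
- **Pass $k=2,\dots,p$**
  - Compute all vectors $\gamma_e$ at $f=f^{k-1}$.
  - Collect arriving events, with unit weights, in lists of length $m$ and height zero.
  - When two finished lists have equal height, merge them into a list of the next height. Thin it until its length is at most $m$.
  - At the end of the pass, let $w$ be the weights of all surviving events.
  - Let $f^k$ minimize $E_w$ over $X'$.

The first pass is abandoned if it keeps more than $2m$ events. A later pass is abandoned if a merge needs more than $C_3\log n$ thinning steps. An abandoned pass leaves the image unchanged. By Chernoff's bound and Lemma 1, this has probability at most $\xi$ when $C_3$ is large.

At any time there are $O(\log n)$ lists, and each stored event takes $O(\log n)$ bits. The current image is a known function of the weighted subset that produced it, so that subset represents it exactly. The memory is $O(m\log^2n)$ bits, which is at most $LN$ when $C_2$ is large.

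## 5 Convergence Proof for BSR

The hypothesis on $L$ lets us assume that $\tau$ is below any fixed negative power of $\log n$. Put

$$\kappa=\min\{\sqrt\tau,N\tau\}.$$

We show that the first pass leaves a gap $O(n\tau)$, and that each later pass multiplies the gap by at most $A\kappa$.

### 5.1 The objective seen from its minimizer

Let $x^*$ minimize $E$ over $X'$. For $x\in X'$ define

$$v_e(x)=\frac{s_e(x)}{s_e(x^*)}-1,\qquad \mathrm{lin}(x)=R(x)-R(x^*)-\sum_ev_e(x).$$

Optimality of $x^*$ and convexity of $R$ give $\mathrm{lin}(x)\ge0$. We use the functions

$$h(v)=\min\{v^2,|v|\},\qquad \psi(v)=\begin{cases}v-\log(1+v),&v\ge0,\\ v^2/2,&-1\le v\le0.\end{cases}$$

They satisfy

$$h/4\le\psi\le h,\qquad|\psi'(v)|\le\min\{1,|v|\},\qquad\log(1+v)\le v-\psi(v).\tag{5}$$

For $1+v\in[\xi/N,N/\xi]$ we also have $|v-\psi(v)|\le C\log n$ and $v-\log(1+v)\le C\psi(v)\log n$. Write $\Psi(x)=\sum_e\psi(v_e(x))$ and $\Delta(x)=E(x)-E(x^*)$. Since $\Delta=\mathrm{lin}+\sum_e[v_e-\log(1+v_e)]$,

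$$\mathrm{lin}(x)+\Psi(x)\le\Delta(x)\le C\log n\,\big(\mathrm{lin}(x)+\Psi(x)\big).\tag{6}$$

### 5.2 The first pass

This is the usual exponential moment argument for likelihoods [23]. We may assume $\pi<1$. Put

$$Z(x)=\sum_ew_e\log(1+v_e)-\sum_ev_e+\Psi(x)/6.$$

We have $2(\sqrt{1+v}-1)=v-(\sqrt{1+v}-1)^2$ and $(\sqrt{1+v}-1)^2\ge h(v)/6$. Therefore

$$\mathbb E\,(1+v_e)^{\pi w_e/2}=1+\pi(\sqrt{1+v_e}-1)\le\exp\big(\tfrac\pi2[v_e-\psi(v_e)/6]\big).$$

By independence, $\mathbb E\,e^{\pi Z(x)/2}\le1$.

The function $Z$ vanishes at $x^*$ and is $n^{O(1)}$-Lipschitz in the coordinates $x_j/f^0_j$. A net of $n^{O(N)}$ points gives $\mathbb E\sup Z\le CN\log n/\pi$. Also

$$E_w(x)-E_w(x^*)=\mathrm{lin}(x)+\Psi(x)/6-Z(x),$$

and the left side is nonpositive at $f^1$. Apart from abandonment, (6) now yields

$$\mathbb E\,\Delta(f^1)\le CN\log^2n/\pi\le Cn\tau.\tag{7}$$

### 5.3 Closeness of the complete data at $f$ and at $x^*$

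Consider a later pass with current image $f$. Put $\rho_e=s_e(f)/s_e(x^*)$ and $u_j(x)=(x_j-x^*_j)/f_j$. Then

$$v_e(x)=\rho_e\,\gamma_e^Tu(x),\qquad\lambda\|u(x)\|^2\le\xi^2/n^2,\qquad\sum_eh(\rho_e-1)\le4\Delta(f).\tag{8}$$

The algorithm balances the vectors $\gamma_e$, whereas the error depends on the unknown vectors $\rho_e\gamma_e$. Individual factors $\rho_e$ can be very large or very small. We therefore compare column spaces, which no single row can change by more than one dimension.

Fix a set $U$ satisfying (3), and a subset $J_0\subset U$ of events that are already *marked*. Marks belong to the analysis only. Put

$$d=\kappa\sum_{e\in U}h(\rho_e-1)+\tau|J_0|,\qquad\bar\tau=c(\log n)^{-14},$$

and assume $\tau\le\bar\tau/16$. Let $\Gamma_0$ have the rows $\gamma_e^T$, $e\in U$, followed by the rows of $\sqrt\lambda I$. Given numbers $\tilde\rho_e$, let $\Gamma_1$ be the same matrix with rows $\tilde\rho_e\gamma_e^T$ in place of $\gamma_e^T$. Let $P_0,P_1$ be the orthogonal projections onto their column spaces. Both have rank $N$.

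**Lemma 2.** *There are a set $J$ with $J_0\subset J\subset U$ and numbers $\tilde\rho_e\in[0,\rho_e]$, zero on $J_0$ and equal to $\rho_e$ outside $J$, such that*

$$(P_1)_{ee}\le\bar\tau\quad(e\in U),\qquad|J\setminus J_0|\le512\,d/\bar\tau,\qquad\|P_1(I-P_0)\|_F^2\le64\,d.$$

*Proof.* Minimize

$$\log\det\Big(\lambda I+\sum_{e\in U\setminus J_0}\exp(y_e)\rho_e^2\gamma_e\gamma_e^T\Big)-\bar\tau\sum_{e\in U\setminus J_0}y_e$$

over $y\le0$. The minimum exists because the first term is bounded below. Set $\tilde\rho_e=\exp(y_e/2)\rho_e$ off $J_0$, and $J=J_0\cup\{e:y_e<0\}$. The first-order conditions give $(P_1)_{ee}\le\bar\tau$, with equality on $J\setminus J_0$.

*A bound on the distance between the subspaces.* Define

$$d_1=N-\operatorname{tr}P_0P_1=\|(I-P_1)P_0\|_F^2=\|P_1(I-P_0)\|_F^2=\tfrac12\|P_1-P_0\|_F^2 .$$

The matrix $O=\Gamma_0(\Gamma_0^T\Gamma_0)^{-1/2}$ has orthonormal columns. By (3), its rows satisfy $\|O_e\|^2\le\tau$ for $e\in U$. Write $\Gamma_1(\Gamma_0^T\Gamma_0)^{-1/2}=O+V$. The nonzero rows of $V$ are $(\tilde\rho_e-1)O_e$, and $(I-P_1)O=-(I-P_1)V$.

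Let $\mathcal Y\subset\mathbb R^N$ be spanned by the rows $O_e$ with $\tau(\tilde\rho_e-1)^2>1$. Evaluate $d_1=\|(I-P_1)O\|_F^2$ in an orthonormal basis adapted to $\mathcal Y$. Each basis vector in $\mathcal Y$ contributes at most one. On $\mathcal Y^\perp$ those rows of $V$ vanish, and each remaining row contributes at most $\tau(\tilde\rho_e-1)^2$. We also have $d_1\le N$, and $(\tilde\rho_e-1)^2\le1+(\rho_e-1)^2$ on $J$. Hence

$$d_1\le d_0+\tau|J|,\qquad d_0=\min\Big\{N,\ \sum_{e\in U}\min\{1,\tau(\rho_e-1)^2\}\Big\}.\tag{9}$$

*The two rates.* We claim that

$$d_0\le32\,\kappa\sum_{e\in U}h(\rho_e-1).\tag{10}$$

With $\sqrt\tau$ in place of $\kappa$, this follows from $\min\{1,\tau t^2\}\le\sqrt\tau\,h(t)$.

Now consider $N\tau$. If all $\rho_e\le2$, then $d_0\le\tau\sum h(\rho_e-1)$. Otherwise put

$$t_e=1/\rho_e-1=-\gamma_e^Tu(f),\qquad\sigma=\|\Gamma_0u(f)\|^2.$$

By (3), $t_e^2\le\tau\sigma$ for all $e\in U$. Some $|t_e|$ exceeds $1/2$, so $4\tau\sigma\ge1$. Using (8),

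$$\sum_{e\in U}\min\{1,t_e^2\}\ge\frac{\sum_{e\in U}t_e^2}{4\tau\sigma}\ge\frac{\sigma-1}{4\tau\sigma}\ge\frac1{8\tau}.$$

Since $|\rho_e-1|=|t_e|/(1+t_e)\ge\frac12\min\{1,|t_e|\}$, we obtain $\sum h(\rho_e-1)\ge1/(32\tau)$. Together with $d_0\le N$, this proves (10).

*The number of new marks.* For $e\in J\setminus J_0$, column $e$ of $P_1-P_0$ has norm at least $\sqrt{\bar\tau}-\sqrt\tau\ge\sqrt{\bar\tau}/2$. By (9) and (10),

$$\tfrac14\bar\tau|J\setminus J_0|\le2d_1\le64d+2\tau|J\setminus J_0|.$$

This gives the bound on $|J\setminus J_0|$. Substitution in (9) gives $d_1\le64d$. ∎

### 5.4 The change in the objective at each thinning step

Let $T=\lceil C_3\log n\rceil\lceil\log_2n\rceil$, which bounds the number of thinning steps that one event can meet. Put $\delta=1/(8T)$. We use two standard results.

- *Dual Sudakov inequality* [24]. If a seminorm has mean $\mu$ on a standard Gaussian vector, a Euclidean ball of radius $b$ is covered by $\exp(Cb^2\mu^2/\varrho^2)$ seminorm balls of radius $\varrho$.
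- *Dudley's tail inequality* [25]. Suppose a process has subgaussian increments for a metric with covering numbers $\mathcal N(\varrho)$. With probability at least $1-2e^{-t^2}$, its oscillation is at most $C\int_0^\infty\sqrt{\log\mathcal N(\varrho)}\,d\varrho+Ct\cdot\mathrm{diam}$.

**Lemma 3.** *Let $J$ be given by Lemma 2. With probability at least $1-\xi/n^2$ over $\zeta$, the following hold for all $x\in X'$:*

$$\Big|\sum_{U\setminus J}\zeta_e\psi(v_e)\Big|\le\delta\sum_{U\setminus J_0}\psi(v_e)+\xi,\tag{11}$$

$$\Big|\sum_{U\setminus J}\zeta_ev_e\Big|\le\delta\sum_{U\setminus J_0}\psi(v_e)+Ad+\xi.\tag{12}$$

*Proof.* The set $J$ and the matrix $P_1$ do not depend on $\zeta$. Put $\tilde v=\Gamma_1u(x)$, so that $P_1\tilde v=\tilde v$. This vector vanishes on $J_0$, equals $v$ on $U\setminus J$, and satisfies $|\tilde v_e|\le|v_e|$ on $U$. Its last $N$ coordinates have norm at most $\xi/n$.

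*Proof of (12).* Extend $\zeta$ by $N$ zeros. The balance constraint in (4) says $P_0\zeta=0$, so $P_1\zeta=P_1(I-P_0)\zeta$. Apply Lemma 1 to each coordinate. With the required probability,

$$\|P_1\zeta\|^2\le C\log n\,\|P_1(I-P_0)\|_F^2\le Cd\log n.$$

Let $\zeta'$ be $\zeta$ with its coordinates in $J$ set to zero, and put $z=P_1\zeta'$. The columns of $P_1$ indexed by $J_0$ vanish, so

$$\|z\|^2\le2\|P_1\zeta\|^2+8|J\setminus J_0|\le Ad.$$

Lemma 1 also gives $|z_e|\le C\sqrt{\bar\tau\log n}\le\delta/4$ for all $e\in U$. For such $z_e$,

$$|z_ev|\le\tfrac\delta4h(v)+z_e^2/\delta .$$

The sum in (12) equals $\langle\zeta',\tilde v\rangle=\langle z,\tilde v\rangle$. Its last $N$ terms contribute at most $2\sqrt n\,\xi/n\le\xi$. Now (12) follows from (5).

*Proof of (11).* Fix $S\in[\xi,n^{O(1)}]$ and consider those $x$ with $\sum_{U\setminus J_0}h(v_e)\le S$. For them, $\sum_kh(\tilde v_k)\le2S$. Use the pseudometric

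$$\operatorname{dist}(x,x')=\max_{e\in U\setminus J}\sqrt{h(v_e(x)-v_e(x'))}.$$

The derivative bound in (5) implies

$$|\psi(v)-\psi(v')|^2\le2h(v-v')\,\big(h(v)+h(v')\big).$$

The process in (11) thus has subgaussian increments for $C\sqrt S\operatorname{dist}$. It vanishes at $x^*$.

For $e\in U\setminus J$, the value $v_e$ is the inner product of $\tilde v$ with a row of $P_1$ of norm at most $\sqrt{\bar\tau}$. On $t>0$, the function $h(t)/t$ is nondecreasing and $h(\sqrt t)$ is subadditive. Therefore

$$h(v_e)\le\sqrt{\bar\tau}\,h(\|\tilde v\|)\le2\sqrt{\bar\tau}\,S,$$

and the diameter is at most $C\bar\tau^{1/4}\sqrt S$.

We next cover the vectors $(v_e)_{U\setminus J}$ in the maximum norm at radius $O(t\sqrt{\bar\tau})$, where $t\ge n^{-O(1)}$. Put $\theta=\max\{1,t\}$.

- At most $2S/\theta$ coordinates of $\tilde v$ exceed $\theta$ in modulus. Their positions, and their values to precision $t/n$, have $n^{O(S/\theta)}$ possibilities.
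- The other coordinates have squared norm at most $2S\theta$. The seminorm $y\mapsto\max_{e\in U\setminus J}|(P_1y)_e|$ has Gaussian mean at most $C\sqrt{\bar\tau\log n}$. The dual Sudakov inequality covers this part with $\exp(CS\theta\log n/t^2)$ balls.

Both logarithms are at most $CS\log n/h(t)$. Since $h(t\sqrt{\bar\tau})\le\sqrt{\bar\tau}\,h(t)$, the covering numbers for $\operatorname{dist}$ satisfy

$$\log\mathcal N(\varrho)\le C\sqrt{\bar\tau}\,S\log n/\varrho^2\qquad(\varrho\ge\xi/n).$$

For smaller $\varrho$, a grid in $u$ gives $\log\mathcal N(\varrho)\le CN\log(n/\varrho)$, whose contribution to the integral is negligible.

Dudley's inequality bounds the process by $C\bar\tau^{1/4}S\log^{3/2}n$. This is at most $\delta S/8$ when the constant in $\bar\tau$ is small. A union bound over $S=\xi,2\xi,4\xi,\dots$ and (5) give (11). ∎

### 5.5 The change over one pass

We analyze a pass that continues even if a merge fails to become short enough in the allowed number of steps. It agrees with BSR except with probability $\xi$.

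Group its thinning steps into $T$ stages, first by height and then by position within a merge. Steps in one stage act on disjoint lists. Executing them stage by stage does not change their joint law. Let $w^k$ be the weights after stage $k$, with $w^0=\mathbf1$.

Initially no event is marked. For each set $U$ in a stage, let $J_0$ be its marked events, apply Lemma 2, and mark $J$. Let $W_k$ be the total marked weight after stage $k$.

Each weight is a supermartingale, and marks are assigned before the corresponding $\zeta$ is drawn. By (8) and Lemma 2, the sets in stage $k$ satisfy

$$\mathbb E\sum_U\omega\,d\le4\kappa\Delta(f)+\tau\,\mathbb EW_{k-1},\qquad \mathbb EW_k\le\mathbb EW_{k-1}+\frac{1024}{\bar\tau}\,\mathbb E\sum_U\omega\,d .$$

We may assume $1024\,T\tau\le\bar\tau$. Then $\mathbb EW_k\le A\kappa\Delta(f)$ for all $k$. Consequently

$$Y=\sum_{\text{stages}}\sum_U\omega\,(d+|J|)\qquad\text{satisfies}\qquad\mathbb EY\le A\kappa\Delta(f).\tag{13}$$

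There are at most $nT$ nonempty sets $U$. So (11) and (12) hold for all of them except with probability $\xi$. Assume that they hold.

Let $\Psi_k(x)$ be the sum of $w^k_e\psi(v_e(x))$ over events that are unmarked after stage $k$. Since $\omega\le w_e$ on $U$ and $\sum_U\omega\le n$, inequality (11) gives

$$\Psi_k\le(1+\delta)\Psi_{k-1}+n\xi,\qquad\text{and hence}\qquad\Psi_k\le2\Psi+2Tn\xi.$$

Now follow the sum $\sum_ew_e^k[v_e-\psi(v_e)]$ through stage $k$. For unmarked events use (11) and (12). For marked events use $|\zeta_e|\le2$ and $|v-\psi(v)|\le C\log n$. Including rounding, the increase is at most

$$2\delta\Psi_{k-1}+A\sum_U\omega(d+|J|)+An\xi.$$

Sum over the stages and use the last inequality in (5). The final weights satisfy

$$\sum_ew_e\log(1+v_e)\le\sum_ev_e-\tfrac12\Psi(x)+A(Y+n\xi).$$

Thus, for every $x\in X'$,

$$E_w(x)-E_w(x^*)\ge\mathrm{lin}(x)+\tfrac12\Psi(x)-A(Y+n\xi).\tag{14}$$

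The left side is nonpositive at the new image. By (6), that image has $\Delta\le A(Y+n\xi)$.

On the exceptional events, $\Delta\le n^a+n\log(N/\xi)$. Combining this with (7) and (13),

$$\mathbb E\Delta(f^1)\le Cn\tau+n^{-a}/4,\qquad\mathbb E\Delta(f^k)\le A\kappa\,\mathbb E\Delta(f^{k-1})+n^{-a}/4 .$$

We may assume $A\kappa\le1/2$. Iterating, substituting the value of $\tau$, and adding the cost $n^{-a}/2$ of passing to $X'$ proves Theorem 1. ∎

## 6 Lower Bound Proof for the MAP Problem

We draw the list at random. It then suffices to treat deterministic algorithms. The hypotheses of Theorems 2 and 3 imply $L\le n$ and $p\le\log n$. In both proofs, $Q=2^b$ is the least power of two above $L\log^7n$. Thus $b=O(\log n)$.

### 6.1 One pass advances one pointer

The data have levels $t=1,\dots,p+1$, listed in decreasing order. Each level consists of one or two segments of fixed length, and all segments are independent. The *transcript* records the memory at the end of each segment in each pass. It has at most $2p(p+1)LN$ bits.

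Level $t$ determines tables $F_t^c:\{0,1\}^b\to\{0,1\}^b$ for $c=1,\dots,K$. At level 1 only the entry at zero is used. Define pointers by $Z_0^c=0$ and $Z_t^c=F_t^c(Z_{t-1}^c)$. The following is a version of the argument in [19, 20].

**Lemma 4.** *Suppose each $Z_1^c$ is within $\alpha$ of uniform in total variation. Suppose also that for each $t\ge2$ and each initial part of the transcript of fixed length, the conditional law of $F_t^c(z)$ is within $\alpha$ of uniform, on average over that part and over $c,z$. Then any guess of $Z_{p+1}^c$ from the transcript succeeds with probability at most $1/Q+(p+1)\alpha$, on average over $c$.*

*Proof.* Each recorded state constrains only the segment just read. So, given any initial part of the transcript, the segments remain independent. The conditional law of a segment changes only when it is read.

Let $\Pi_t$ be the transcript through the end of level $t$ in pass $t-1$, with $\Pi_1$ empty. Let $\beta_t(c,z)\in[0,1]$ be the distance of $F_t^c(z)$ from uniform given $\Pi_t$. Let $\bar\beta_t$ be the average over $c$ of $\mathbb E\,\beta_t(c,Z_{t-1}^c)$. Then $\bar\beta_1\le\alpha$.

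Level $t-1$ is not read between $\Pi_{t-1}$ and $\Pi_t$, and $Z_{t-2}^c$ depends only on lower levels. Given $\Pi_t$ and $Z_{t-2}^c$, the pointer $Z_{t-1}^c$ is therefore within $\beta_{t-1}(c,Z_{t-2}^c)$ of uniform. Replacing it by a uniform index gives $\bar\beta_t\le\bar\beta_{t-1}+\alpha$.

Level $p+1$ is never read after $\Pi_{p+1}$. The success probability is thus at most $1/Q+\bar\beta_{p+1}$. ∎

### 6.2 The system matrix, the prior and the data

Here $K=1$. Let $\nu=\lfloor N/(64(p+1))\rfloor$, so that $\nu\ge c\log^2n$. Let $\mathbb F$ be the field with $2^\nu$ elements. Fix an $\mathbb F_2$-linear surjection $\Lambda:\mathbb F\to\{0,1\}^b$.

The Gilbert–Varshamov bound provides a binary linear code of dimension $\nu$, length $8\nu$ and distance at least $2\nu$. We may assume that no coordinate vanishes identically. Encoding both members of a pair in $\mathbb F^2$ gives a *word* of length $\ell=16\nu$. Distinct words differ in at least $\ell/8$ positions.

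Let $q$ be the largest power of two not exceeding $\min\{Q,N/(2pb)\}$. Choose $k\le b$ sets of $\log_2q$ coordinates that together cover all $b$ coordinates. Let $\pi_1,\dots,\pi_k$ be the corresponding projections. Each takes $q$ values, each value $Q/q$ times.

**Voxels.** There are word voxels $x_{t,j,\beta}$ for $t\le p+1$, $j\le\ell$ and $\beta\in\{0,1\}$. There are gate voxels $y_{t,i,o}$ for $t\le p$, $i\le k$ and each value $o$ of $\pi_i$. Their total number is at most $N$.

**Prior.** Choose a pair $(a_t,a'_t)\in\mathbb F^2$ at each level. This choice defines an image, called a *configuration*, by

$$x_{t,j,\beta}=\mathbf1[\text{bit $j$ of the word of }(a_t,a_t')\text{ is }\beta],\qquad y_{t,i,o}=\mathbf1[o\ne\pi_i(\Lambda(a_ta_t'))].$$

Let $X$ be the convex hull of the configurations, with $E_{\rm prior}=0$ on $X$.

**Bins.** Put $\eta=1/(8\sqrt{Q\log n})$. For each $t\ge2$, $z\in\{0,1\}^b$, $j$ and $\beta$, there is a bin with mean

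$$s_{t,z,j,\beta}=\eta\,x_{t,j,\beta}+G_{t,z},\qquad G_{t,z}=\sum_{i\le k}y_{t-1,i,\pi_i(z)}.\tag{15}$$

At level 1 only $z=0$ occurs, and $G_{1,0}=0$. At a configuration, $G_{t,z}$ is zero for $z=\Lambda(a_{t-1}a'_{t-1})$ and lies in $[1,k]$ otherwise. The sensitivities do not depend on $\beta$ or $o$, so $R$ is constant on $X$.

**Events.** For every $(t,z)$, draw an independent uniform pair $(a_{t,z},a'_{t,z})$. For every $j$, place $g_t$ events in bin $(t,z,j,\beta)$, where $\beta$ is bit $j$ of the word of that pair. The counts are

$$g_t=g\mu^{p+1-t},\qquad\mu=\Big\lceil32k\Big(\frac1\eta+\frac Qq\Big)\Big\rceil,\qquad g=\Big\lfloor\frac n{\ell\mu^{p-1}(\mu+2Q)}\Big\rfloor .$$

The first members of the pairs at level $t$ form one segment, and the second members form another. Set $F_t(z)=\Lambda(a_{t,z}a'_{t,z})$.

The number of events is at most $\ell g_2(\mu+2Q)\le n$. Also $\mu\le A\max\{\sqrt L,L/N\}$ and $\mu+2Q\le AL$. The hypothesis of Theorem 2 therefore gives

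$$g\ge1,\qquad\ell g\ge A^{-p}\Phi.\tag{16}$$

Half of the bins are occupied, so $M\le2n$ and the problem is admissible.

### 6.3 The minimizer follows the pointers

Let $f^*$ be the configuration that selects, at each level $t$, the pair with index $z=Z_{t-1}$. Let $f$ be another configuration, and let $d_t$ be the number of positions in which their level $t$ words differ. Then

$$\nabla E(f^*)^T(f-f^*)=-\sum_e\frac{s_e(f)-s_e(f^*)}{s_e(f^*)}.$$

We split this sum into word terms and gate terms according to (15).

*Word terms.* Fix a position $j$ at which the level $t$ words differ. The bin with $z=Z_{t-1}$ contributes $g_t$.

For any other $z$, put $\sigma_z=1$ if its bit $j$ agrees with that of $f^*$, and $\sigma_z=-1$ otherwise. Its contribution is $g_t\eta/(G_{t,z}+\eta)$ or $-g_t\eta/G_{t,z}$, respectively, with $G_{t,z}\ge1$ evaluated at $f^*$. These contributions total at least

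$$g_t\Big(\eta\sum_{z\ne Z_{t-1}}\frac{\sigma_z}{G_{t,z}}-Q\eta^2\Big).$$

Given the lower levels and the selected pair, the signs are independent and uniform. By Hoeffding's inequality, the first term in parentheses is below $-1/4$ with probability at most $\exp(-1/(32Q\eta^2))=n^{-2}$. Also $Q\eta^2\le1/4$.

Take a union bound over $t$ and $j$. With probability at least $1-1/n$, the word terms at each level total at least $g_td_t/2$, simultaneously for every $f$. This cancellation among $Q$ signs is the source of the square root in (2).

*Gate terms.* The gate terms at level $t+1$ vanish unless $d_t\ge\ell/8$. The $\ell$ occupied bins with $z=Z_t$ have mean $\eta$ at $f^*$, and their gates increase by at most $k$.

The other occupied bins have mean at least one. The $i$th summand of their gate can increase only if $\pi_i(z)=\pi_i(Z_t)$, which holds for $Q/q$ indices $z$. The gate terms therefore total at least

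$$-8d_t\,g_{t+1}\,k\Big(\frac1\eta+\frac Qq\Big)\ge-\frac{g_td_t}4 .$$

Adding the two estimates gives $\nabla E(f^*)^T(f-f^*)\ge\ell g/32$ for every configuration $f\ne f^*$.

Write any $x\in X$ as a convex combination of configurations, with coefficient $\vartheta$ on $f^*$. Convexity gives

$$E(x)-E(f^*)\ge(1-\vartheta)\,\ell g/32.\tag{17}$$

Thus $f^*$ is the minimizer. If the gap of $x$ is below $\ell g/64$, the configuration with the largest coefficient is $f^*$. It then reveals $Z_{p+1}$.

### 6.4 The table entries stay hidden

Condition on an initial part of the transcript, and fix $(t,z)$. The two members of its pair are independent. Let their laws have relative entropies $I$ and $I'$ with respect to the uniform law.

Remove from each law the points where its density, relative to uniform, exceeds $e^{\nu/8}$. The negative part of a log-density has expectation at most one. So the total removed mass is at most $8(I+I'+2)/\nu$. Each remaining mass function has squared Euclidean norm at most $e^{\nu/8}2^{-\nu}$.

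For a nontrivial character $\chi$ of $\{0,1\}^b$, the matrix $[\chi(\Lambda(aa'))]_{a,a'\in\mathbb F}$ has orthogonal rows and norm $2^{\nu/2}$. Each nontrivial Fourier coefficient of the remaining law of $F_t(z)$ therefore has modulus at most $e^{\nu/8}2^{-\nu/2}\le e^{-\nu/5}$. By Parseval's identity, the distance of $F_t(z)$ from uniform is at most

$$8(I+I'+2)/\nu+\sqrt Q\,e^{-\nu/5}.$$

The field elements are independent before conditioning. Hence $\mathbb E\sum_z(I+I')$ is at most the entropy of the transcript. Lemma 4 applies with

$$\alpha=\frac{16}\nu\Big(\frac{p(p+1)LN}Q+1\Big)+\sqrt Q\,e^{-\nu/5},$$

and our parameters give $(p+1)\alpha=o(1)$.

Thus $Z_{p+1}$ is guessed with probability $o(1)$. By (17), the gap is at least $\ell g/64$ with probability $1-o(1)$. Together with (16), this proves Theorem 2. ∎

## 7 Lower Bound Proof for the ML Problem

Without a prior, we cannot impose the relation between a word and its pointer. We instead store the pointers directly, in

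$$K=\lfloor N/(2b(p+1))\rfloor$$

independent copies of a small problem. All tables $F_t^c$ are uniformly random. Each level, across all copies, is one segment.

### 7.1 One copy

The voxels are $x_{t,j,\beta}$ for $t\le p+1$, $j\le b$ and $\beta\in\{0,1\}$. The bins have means

$$s_{t,z,j,\beta}=x_{t,j,\beta}+\frac1{4b}\sum_{j'\le b}x_{t-1,j',1-z_{j'}}.$$

At level 1 the sum is absent and only $z=0$ occurs. Add one empty bin per voxel to make all sensitivities equal. After rescaling $x$, the objective is $\sum x_{t,j,\beta}-\sum_e\log s_e(x)$ plus a constant.

Place $g_t=g\mu^{p+1-t}$ events in each bin $(t,z,j,F_t(z)_j)$, where

$$\mu=32bQ,\qquad g=\lfloor n/(2Kb\mu^p)\rfloor.$$

All copies together have at most $n$ events. The hypothesis of Theorem 3 gives $g\ge1$ and $Kg\ge A^{-p}n/L^p$. There are at most $3n$ bins.

### 7.2 The minimizer follows the pointers

Call $x_{t,j,\beta}$ *correct* if $\beta$ is bit $j$ of $Z_t$, and *wrong* otherwise. Let $\hat x$ minimize the objective with all wrong voxels held at zero.

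The occupied bin with indices $(t,Z_{t-1},j)$ has mean equal to the correct voxel at $(t,j)$. That voxel is therefore positive. Its stationarity condition shows that it is at least $g_t$.

For $z\ne Z_{t-1}$, the bin contains a correct voxel of level $t-1$. Its mean is thus at least $g_{t-1}/(4b)$. For fixed $(t,j)$, the ratios of count to mean in these bins sum to at most $4bQ/\mu=1/8$.

Among occupied bins, a wrong voxel has coefficient one only in bins of this last kind. It has coefficient at most $1/(4b)$ in bins of the next level. Its partial derivative at $\hat x$ is therefore at least

$$1-\frac18-\frac1{4b}\,b\Big(1+\frac18\Big)>\frac12 .$$

So $\hat x$ is a global minimizer. If $W(x)$ denotes the sum of the wrong voxels, then

$$E(x)-E(\hat x)\ge\frac{W(x)}2+\sum_e\Big[\frac{s_e(x)}{s_e(\hat x)}-1-\log\frac{s_e(x)}{s_e(\hat x)}\Big].\tag{18}$$

Guess each bit of $Z_{p+1}$ by choosing the larger voxel of its pair. Suppose bit $j$ is guessed wrongly. Then the occupied bin $(p+1,Z_p,j)$ has mean at most $W(x)$.

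- If $W(x)\ge g/2$, the first term in (18) is at least $g/4$.
- Otherwise that bin has lost at least half its mean. It contributes at least $g(\log2-\frac12)$ to the second term.

In both cases the copy contributes at least $g/6$ to the gap.

### 7.3 The table entries stay hidden

Each level $t\ge2$ has $KQ$ independent entries. Their conditional relative entropies sum, in expectation, to at most the entropy of the transcript. Pinsker's and Jensen's inequalities give the hypothesis of Lemma 4 with

$$\alpha=\sqrt{\frac{p(p+1)LN}{KQ}} .$$

Since $N/K\le4b(p+1)$ and $Q\ge L\log^7n$, we have $(p+1)\alpha=o(1)$.

At least half of the copies are therefore guessed wrongly in expectation. The expected gap is at least $Kg/12$, which proves Theorem 3. ∎

## 8 Conclusions

We have determined, up to logarithmic factors per pass, how quickly a memory-limited algorithm can reduce the Poisson MAP objective over the class of admissible convex priors. Suppose that $\log^3n\le N\le\varepsilon\le n$, that $L\le N^2$, and that $\log L/\log\log n\to\infty$. Then the number of passes that is necessary and sufficient for expected gap $\varepsilon$ is

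$$(2+o(1))\,\frac{\log(n/\varepsilon)}{\log L}+O(1).$$

The complete data sum that COSEM maintains is enough to attain this rate, when it is used to balance a retained subset of events.

For ML, Theorems 1 and 3 place the leading constant between 1 and 2. They give matching gaps, up to logarithms, when $p=1$ or when $N$ is a power of $\log n$. We have not determined the constant in general, either for ML or for quadratic priors. The polytope in Theorem 2 is specially constructed and has exponentially many vertices.

The results count passes and stored bits. They make no claim about running time on a scanner, since BSR solves convex subproblems along the way. The lower bounds concern a given adverse order and gaps of at least $N$. They do not cover randomly ordered data or algorithms that choose the order.
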